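# A short proof of the risk averse harvesting policy for geometric Brownian prices, and a correction for mean-reverting prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the finite horizon forest harvesting model of Pagnoncelli and Piazza, in which revenue is linear and risk is measured by the nested Conditional Value-at-Risk (CVaR). Their main result determines the optimal policy when prices follow a geometric Brownian motion: it is greedy or accumulating, according to whether a risk-adjusted discount factor is at most or at least one. We give a short proof, for all parameters and all initial forests. Both cases follow from the fact that no land can be harvested twice within one maturation period. For Ornstein-Uhlenbeck prices, we show that the reservation price stated in their 2012 paper is too low. For CVaR and its mixtures with the mean, we find the smallest reservation price that is valid for every maturity age and every forest. Their extension to affine coherent risk measures also fails as stated. We prove it when prices are nonnegative and its condition holds at all remaining dates.

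**Keywords** Forest management, risk aversion, Conditional Value-at-Risk, greedy policy, optimal stopping.

## 1 Introduction

The owner of a mature stand can sell now or wait for a better price. Waiting postpones the revenue, delays the next rotation and exposes her to risk. Simple models in which this trade-off can be resolved exactly are useful benchmarks for harvest scheduling.

Rapaport, Sraidi, and Terreaux [2003] study a plantation in which only mature trees may be cut, and show that cutting them at once is optimal when the price is constant. Piazza and Pagnoncelli [2014] introduce random prices and a risk neutral owner. Pagnoncelli and Piazza [2012], cited below as [PP], add risk aversion through nested risk measures. Their main result, Theorems 4.1 and 4.2 of [PP], is a complete description of the optimal policy when prices follow a Geometric Brownian Motion (GBM).

The only proof of this result known to us treats the two optimal policies separately. For the greedy policy, it follows the coefficient of the current harvest through all later rotations. For the accumulating policy, it computes a candidate value function and verifies the Bellman equation. Each argument splits into two cases according to the remaining horizon.

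We keep the reduction to a deterministic problem, which is equation (30) of [PP], and replace both arguments by one inequality. If trees need $n$ years to mature, the area cut in $n$ consecutive years cannot exceed the area of the forest. Adding such inequalities shows that the greedy policy maximizes the harvest up to each date, and that the accumulating policy maximizes the harvest from each date onward. Summation by parts, as in the usual proof of first order stochastic dominance, finishes the argument. No value function is computed.

Theorems 5.1 and 6.1 of [PP] concern Ornstein-Uhlenbeck (O-U) prices and affine risk measures. These two statements are false as written, so we give counterexamples and prove corrected versions. Our numbering and corrections refer to the text of April 3, 2012. We have not compared it with the journal version [Pagnoncelli and Piazza, 2017].

The corrections use familiar ideas from optimal stopping. A rule that looks one period ahead is justified in the *monotone case* of Chow and Robbins [1961]; see also Christensen and Irle [2017]. Reservation prices that include the value of waiting appear in McCall [1970] and, for timber, in Brazee and Mendelsohn [1988]. In a different harvesting model, Alvarez and Koskela [2005] show that the threshold for a single harvest exceeds the threshold for repeated harvests. Leung, Yamazaki, and Zhang [2015] obtain a similar ordering in multiple stopping.

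Sections 2 and 3 present the model and the risk measures. Section 4 contains the main theorem, and Sections 5 and 6 contain the two corrections. Section 7 concludes. Proofs are in the Appendix.

## 2 Model formulation

A forest of area $S>0$ consists of trees that mature at age $n\ge1$. Its state is a nonnegative vector $\mathbb X=(\bar x,x_n,\dots,x_1)$ whose entries add up to $S$. Here $x_j$ is the area of age $j$ and $\bar x$ is the area older than $n$.

At each date $t=0,\dots,T$ the owner sees the price $p(t)$ and harvests an area $c$ with

$$0\le c\le m(\mathbb X):=\bar x+x_n .$$

She earns $p(t)c$ and replants, so the next state is

$$A\mathbb X+Bc:=(\bar x+x_n-c,\;x_{n-1},\dots,x_1,\;c).$$

The *greedy policy* takes $c=m(\mathbb X)$ at every date. The *accumulating policy* takes $c=m(\mathbb X)$ at the dates $T,T-n,T-2n,\dots$ and $c=0$ otherwise.

We record the initial young stands as past harvests, by setting $c(-j)=x_j(0)$ for $1\le j<n$. The immature area at date $t$ is then $c(t-1)+\dots+c(t-n+1)$, and all other land is available. The constraint $c(t)\le m(\mathbb X(t))$ therefore reads

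$$c(t-n+1)+\dots+c(t)\le S,\qquad t=0,\dots,T. \tag{1}$$

Equality holds exactly when everything available is harvested at $t$. The next lemma uses nothing else about the dynamics.

**Lemma 2.1** *Fix the initial state and weights $w_0,\dots,w_T\ge0$. Among all feasible harvest sequences, $\sum_{s=0}^T w_sc(s)$ is maximized by the greedy policy if the weights are nonincreasing, and by the accumulating policy if they are nondecreasing.*

By shifting time, the lemma applies from any starting date.

## 3 Risk averse formulation

### 3.1 Dynamic programming formulation

Prices form a Markov process. We write $p$ for the current price and $p'$ for the next one. Let $\rho_{|p}$ be a conditional risk measure and $\delta\in(0,1)$ the discount factor. To work with gains rather than costs, we put

$$U_p[Y]=-\rho_{|p}[-Y].$$

With $W_t=-V_t$, the dynamic programming equations (8) of [PP] become $W_{T+1}=0$ and

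$$W_t(p,\mathbb X)=\max_{0\le c\le m(\mathbb X)}\Big\{pc+\delta\,U_p\big[W_{t+1}(p',A\mathbb X+Bc)\big]\Big\}. \tag{2}$$

A harvest is optimal if it attains this maximum. A policy is optimal if all the harvests it prescribes are optimal.

### 3.2 Conditional risk mappings

If $\rho$ is coherent in the sense of Artzner et al. [1999], then $U_p$ is monotone and

$$U_p[\beta Y+\gamma]=\beta\,U_p[Y]+\gamma\qquad(\beta\ge0,\ \gamma\in\mathbb R). \tag{3}$$

The case $\gamma=0$ is positive homogeneity.

Our main example is the weighted CVaR,

$$\mathrm{WCVaR}[Y]=\lambda\,\mathbb E[Y]+(1-\lambda)\,\mathrm{CVaR}_\alpha[Y],\qquad \lambda\in[0,1],\ \alpha\in(0,1).$$

Here $\mathrm{CVaR}_\alpha[Y]=\min_u\{u+\alpha^{-1}\mathbb E(Y-u)^+\}$, as in Rockafellar and Uryasev [2000]. Taking $\lambda=0$ gives CVaR. Taking $\lambda=1$ gives the mean, which is also CVaR at level one.

Let $Z$ be standard normal with distribution function $\Phi$, and let $z=\Phi^{-1}(\alpha)$. For nondecreasing $f$ with $f(Z)$ integrable, we have the standard identity

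$$-\mathrm{WCVaR}[-f(Z)]=\lambda\,\mathbb E[f(Z)]+(1-\lambda)\,\mathbb E[f(Z)\mid Z\le z]=:\mathbb E^Q[f(Z)]. \tag{4}$$

Its proof is recalled in the Appendix. The probability measure $Q$ defined by the middle expression does not depend on $f$.

## 4 Geometric Brownian Motion

Under a GBM with drift $\mu$ and volatility $\sigma$, prices are positive and $p'=p\,e^{\mu-\sigma^2/2+\sigma Z}$. Since $\mathbb E[e^{\sigma Z-\sigma^2/2}\mathbf 1_{Z\le z}]=\Phi(z-\sigma)$, identity (4) gives, for the weighted CVaR,

$$U_p[p']=ap,\qquad a=e^\mu\Big[\lambda+(1-\lambda)\frac{\Phi(z-\sigma)}{\alpha}\Big]>0. \tag{5}$$

**Theorem 4.1** *Suppose that prices are positive, that $U_p$ is positively homogeneous, and that $U_p[p']=ap$ for a constant $a>0$. Then, for every horizon, maturity age and initial state:*

1. *if $\delta a\le1$, the greedy policy is optimal;*
2. *if $\delta a\ge1$, the accumulating policy is optimal.*

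*In particular, this holds for GBM prices and the weighted CVaR, with $a$ given by* (5).

The price factors out of (2), and Lemma 2.1 then applies with weights $(\delta a)^s$. The details are in the Appendix.

For $\lambda=0$, the number $\delta a$ is the quantity $\delta e^\mu C_{gbm}$ of [PP], so the two parts give their Theorems 4.1 and 4.2 in full. For $\lambda=1$ we recover the risk neutral criterion $\delta e^\mu\le1$.

## 5 Ornstein-Uhlenbeck process

Consider an O-U process with rate $\eta>0$, equilibrium $\bar p$ and volatility $\sigma>0$. Observed at integer dates, it satisfies

$$p'=ap+\xi,\qquad a=e^{-\eta},\qquad \xi=(1-a)\bar p+\sigma\sqrt{\frac{1-a^2}{2\eta}}\;Z .$$

For the weighted CVaR, (4) gives $U_p[p']=ap+b$ with $b=\mathbb E^Q[\xi]$. Selling now is at least as good as selling at the next date precisely when

$$p\ge\delta(ap+b), \tag{6}$$

that is, when $p\ge\hat p:=\delta b/(1-\delta a)$. Theorem 5.1 of [PP] asserts, for CVaR and $b\ge0$, that $p(t)\ge\hat p$ makes it optimal to harvest everything at $t$.

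### 5.1 The reservation price

Condition (6) leaves out the option of choosing the sale date after seeing further prices. To value this option, consider one unit of timber that can be sold only once. Put $g_{T+1}=0$ and, for $t\le T$,

$$k_t(p)=\delta\,\mathbb E^Q\big[g_{t+1}(ap+\xi)\big],\qquad g_t(p)=\max\{p,k_t(p)\}. \tag{7}$$

Thus $g_t$ is the value of the unit and $k_t$ is the value of keeping it. By induction both are nondecreasing, $g_t$ is $1$-Lipschitz and $k_t$ is $\delta a$-Lipschitz. Since $\delta a<1$, the map $k_t$ has a unique fixed point $r_t$, and

$$p\ge k_t(p)\iff p\ge r_t. \tag{8}$$

**Theorem 5.1** *Suppose that prices follow an O-U process and that the risk measure is the weighted CVaR.*

1. *If $p(t)\ge r_t$, harvesting everything available at $t$ is optimal, for every maturity age and every state.*
2. *If $p(t)<r_t$, $n>T-t$ and the whole forest is mature, the only optimal harvest at $t$ is zero.*
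3. *For every $t\le T-2$ we have $r_t>\hat p$.*
4. *We have $r_t\le r$ for all $t$ whenever the number $r$ satisfies*
$$r\ge\delta\,\mathbb E^Q\big[\max\{r,\ ar+\xi\}\big]. \tag{9}$$

By parts 1 and 2, $r_t$ is the smallest reservation price valid for all maturity ages and states. Parts 2 and 3 contradict Theorem 5.1 of [PP] for every choice of price and risk parameters that it allows. Indeed, take $t=T-2$, $n\ge3$, a fully mature forest and any price in the nonempty interval $[\hat p,r_{T-2})$.

### 5.2 Numerical illustration and policy insights

The failure of (6) can be seen by hand in a two-point version of the model with positive prices. Let the owner be risk neutral, with $\delta=0.8$. Let $p'=p/2+\xi$, where $\xi$ equals $10$ or $50$ with equal probability. Then $a=1/2$, $b=30$ and $\hat p=40$.

Take $n=3$, a mature forest of unit area and $p(T-2)=42$. Harvesting everything earns $42$, because the seedlings will not mature by $T$. Alternatively, the owner can wait one period, sell if the price is $71$, and wait until $T$ if it is $31$. This earns

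$$0.8\cdot\tfrac12\,\big(71+0.8\cdot45.5\big)=42.96>42 .$$

The terms $\Delta_j^m$ in the argument of [PP] compare sales at dates fixed in advance, and so they miss this policy.

Condition (9) repairs (6) by inserting a maximum, as in McCall's reservation wage equation. It holds, for example, at $r=\delta\,\mathbb E^Q[\xi^+]/(1-\delta)$, because $\max\{r,ar+\xi\}\le r+\xi^+$ when $r\ge0$.

The qualitative conclusion of [PP] about risk aversion survives. We have $\mathbb E^Q[f(Z)]\le\mathbb E[f(Z)]$ for nondecreasing $f$. By induction in (7), $k_t$ is at most its risk neutral counterpart, and by (8) the same holds for $r_t$.

## 6 Extension to affine coherent risk measures

Theorem 6.1 of [PP] assumes only that $U_p[p']=ap+b$. It lists five conditions, involving $p(t)$, $a$, $b$, $\delta$ and $T-t$, each claimed to make a full harvest optimal at $t$. The example in Section 5.2 contradicts the first.

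In fact, none of the five is sufficient in this generality. Take $\rho=\mathbb E$, $p'=ap+b+\nu Z$, $t=T-2$, $n\ge3$ and a mature forest of unit area. A full harvest earns $p$, whereas waiting earns at least $\delta\,\mathbb E(ap+b+\nu Z)^+$. The latter tends to infinity with $\nu$, and the five conditions do not involve $\nu$.

A correct statement is obtained when prices are nonnegative and (6) persists over time.

**Theorem 6.1** *Let $\rho$ be coherent, with $U_p[p']=ap+b$ and $a>0$. Let the price at date $t$ have state space $P_t\subset[0,\infty)$, so that from each $p\in P_t$, $t<T$, the next price lies in $P_{t+1}$ almost surely.*

1. *If $p\ge\delta(ap+b)$ for all $p\in P_t$ and $t<T$, the greedy policy is optimal.*
2. *If $p\le\delta(ap+b)$ for all $p\in P_t$ and $t<T$, the accumulating policy is optimal.*

At a nonnegative price, each of the five conditions of [PP] implies (6):

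- In their regions (i) and (ii), the condition is (6) itself.
- In regions (iv) and (v), we have $b<0$ and $\delta a<1$, so (6) holds for all $p\ge0$.
- In region (vi), we have $a>1$, and the condition $p\le b/(1-a)$ gives $ap+b\le p$.

Their conclusions therefore hold if the price is nonnegative and satisfies the relevant condition almost surely at every remaining date. O-U prices do not meet this requirement.

## 7 Conclusions

Under GBM prices, both optimal policies come from inequality (1), and risk aversion only changes the effective discount factor. Under O-U prices, the option to wait has additional value, and a comparison with the next period alone is not sufficient. For the weighted CVaR, the best reservation price valid for all maturity ages and forests is that of a single sale. A lower one may suffice for a given maturity age $n\le T-t$, and we have not determined it.

## Appendix

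The first two proofs establish the main theorem, and the third justifies the constant in (5). The last two concern the corrections.

**Proof of Lemma 2.1.** Fix $t\in\{0,\dots,T\}$. The terms $c(s)$ with $s<0$ are the same for all feasible sequences.

Add (1) over the nonnegative dates among $t,t-n,t-2n,\dots$. The left side is $c(0)+\dots+c(t)$ plus terms of negative index. The greedy policy has equality in every inequality added, so it maximizes $c(0)+\dots+c(t)$.

Now add (1) over the dates among $T,T-n,T-2n,\dots$ that are at least $t$. The left side is $c(t)+\dots+c(T)$, plus terms of negative index, plus some nonnegative terms $c(s)$ with $0\le s<t$ and $s\not\equiv T\pmod n$. The accumulating policy makes these last terms zero and has equality in every inequality added. Hence it maximizes $c(t)+\dots+c(T)$.

Finally, with $w_{-1}=w_{T+1}=0$,

$$\sum_{s=0}^Tw_sc(s)=\sum_{t=0}^T(w_t-w_{t+1})\sum_{s=0}^tc(s)=\sum_{t=0}^T(w_t-w_{t-1})\sum_{s=t}^Tc(s).$$

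The coefficients in the middle expression are nonnegative for nonincreasing weights. Those in the last expression are nonnegative for nondecreasing weights. ∎

**Proof of Theorem 4.1.** Let $q=\delta a$. Let $v_t(\mathbb X)\ge0$ be the maximum of $\sum_{s=t}^Tq^{s-t}c(s)$ over feasible sequences starting from $\mathbb X$ at date $t$, with $v_{T+1}=0$. We claim that $W_t(p,\mathbb X)=p\,v_t(\mathbb X)$. This is clear at $T+1$. If it holds at $t+1$, positive homogeneity turns (2) into

$$W_t(p,\mathbb X)=p\max_{0\le c\le m(\mathbb X)}\big\{c+q\,v_{t+1}(A\mathbb X+Bc)\big\}=p\,v_t(\mathbb X).$$

The maximum is attained by the first harvest of any sequence achieving $v_t(\mathbb X)$. By Lemma 2.1, the greedy policy gives such a sequence when $q\le1$, and the accumulating policy does when $q\ge1$. ∎

**Proof of identity (4).** For $Y=f(Z)$, the definition of CVaR gives

$$-\mathrm{CVaR}_\alpha[-Y]=\max_u\big\{u-\alpha^{-1}\mathbb E(u-Y)^+\big\}.$$

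Since $(u-Y)^+\ge(u-Y)\mathbf 1_{Z\le z}$, the expression in braces is at most $\mathbb E[Y\mid Z\le z]$. Equality holds at $u=f(z)$ because $f$ is nondecreasing. Mixing with the mean gives (4). ∎

**Proof of Theorem 5.1.** Backward induction, using (4) and dominated convergence, shows that $W_t$ is continuous, nondecreasing in $p$, and bounded in absolute value by a constant times $1+|p|$. In particular, (4) applies at each step, and the quantity maximized in (2) is

$$F_t(p,\mathbb X,c)=pc+\delta\,\mathbb E^Q\big[W_{t+1}(ap+\xi,A\mathbb X+Bc)\big].$$

*Part 1.* For $0\le j<n$, let $M_j(\mathbb X)=\bar x+x_n+\dots+x_{n-j}$ be the area that is mature or will mature within $j$ periods. Then $M_0=m$, $M_{n-1}=S$ and

$$M_j(A\mathbb X+Bc)=M_{j+1}(\mathbb X)-c\qquad(j<n-1). \tag{10}$$

For $\varepsilon\ge0$, write $\mathbb X\preceq_\varepsilon\mathbb Y$ if $M_j(\mathbb X)\le M_j(\mathbb Y)+\varepsilon$ for all $j$. We claim that

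$$\mathbb X\preceq_\varepsilon\mathbb Y\quad\Longrightarrow\quad W_t(p,\mathbb X)\le W_t(p,\mathbb Y)+\varepsilon\,g_t(p). \tag{11}$$

This is trivial at $T+1$. Suppose it holds at $t+1$. Let $\mathbb X\preceq_\varepsilon\mathbb Y$, let $c$ be feasible at $\mathbb X$, and put $d=\min\{c,\varepsilon\}$. Then $c-d$ is feasible at $\mathbb Y$, and (10) gives

$$A\mathbb X+Bc\ \preceq_{\varepsilon-d}\ A\mathbb Y+B(c-d).$$

By the induction hypothesis and (7),

$$F_t(p,\mathbb X,c)\le F_t(p,\mathbb Y,c-d)+d\,p+(\varepsilon-d)\,k_t(p)\le W_t(p,\mathbb Y)+\varepsilon\,g_t(p).$$

Maximizing over $c$ proves (11).

Now let $m=m(\mathbb X)$ and $0\le c\le m$. By (10), $A\mathbb X+Bc\preceq_{m-c}A\mathbb X+Bm$. Applying (11) at $t+1$ gives

$$F_t(p,\mathbb X,c)\le F_t(p,\mathbb X,m)+(m-c)\big(k_t(p)-p\big).$$

If $p\ge r_t$, the last term is nonpositive by (8), so the harvest $m$ is optimal.

*Part 2.* Trees planted at date $t$ or later do not mature by $T$. In every state reachable at a date $s\in\{t,\dots,T\}$, the available area is therefore the uncut remainder of the original forest. On these states, backward induction gives

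$$F_s(p,\mathbb X,c)=pc+\big(m(\mathbb X)-c\big)k_s(p),\qquad W_s(p,\mathbb X)=m(\mathbb X)\,g_s(p).$$

If $p<r_t$, then $F_t$ is strictly decreasing in $c$ by (8).

*Part 3.* Since $t+2\le T$, we have $g_{t+2}(p)\ge p$. Hence

$$k_{t+1}(p)\ge\delta(ap+b)=p+(1-\delta a)(\hat p-p),$$

and so $g_{t+1}(p)\ge p+(1-\delta a)(\hat p-p)^+$. Using $\delta(a\hat p+b)=\hat p$, we obtain

$$k_t(\hat p)\ge\hat p+\delta(1-\delta a)\,\mathbb E^Q\big[(\hat p-a\hat p-\xi)^+\big]>\hat p .$$

The last inequality is strict because $\xi$ is unbounded below under $Q$. By (8), $r_t>\hat p$.

*Part 4.* Condition (9) implies $r\ge\delta r$, so $r\ge0$ and $g_{T+1}(p)\le\max\{p,r\}$. Suppose that $g_{t+1}(p)\le\max\{p,r\}$ for all $p$. Then (9) gives $k_t(r)\le r$, that is, $r_t\le r$. It follows that $g_t(p)=p$ for $p\ge r$, and that $g_t(p)\le g_t(r)=r$ for $p\le r$. Thus $g_t(p)\le\max\{p,r\}$, which completes the induction. ∎

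**Proof of Theorem 6.1.** Put $\varphi(p)=ap+b$, and let $I_t\subset[0,\infty)$ be the smallest closed interval containing $P_t$. Since $U_p$ is monotone and fixes constants, $\varphi(P_t)\subset I_{t+1}$. As $\varphi$ is affine, $\varphi(I_t)\subset I_{t+1}$, and the assumed inequality extends from $P_t$ to $I_t$.

For $p\in I_t$, consider the weights $w_s=\delta^{s-t}\varphi^{s-t}(p)$, $t\le s\le T$, where powers of $\varphi$ denote iterates. These weights are nonnegative. They are nonincreasing in case 1 and nondecreasing in case 2.

Let $c^*$ be the harvest sequence of the corresponding policy, started from $\mathbb X$ at date $t$. Put $D_t(p,\mathbb X)=\sum_{s=t}^Tw_sc^*(s)$ and $D_{T+1}=0$. By Lemma 2.1, $D_t$ is the value function on $I_t$ of the problem with deterministic prices $p'=\varphi(p)$. Hence

$$D_t(p,\mathbb X)=\max_{0\le c\le m(\mathbb X)}\big\{pc+\delta D_{t+1}(\varphi(p),A\mathbb X+Bc)\big\},$$

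and $c^*(t)$ attains the maximum.

The policy does not depend on prices, so $D_{t+1}(\cdot,\mathbb Y)$ is affine with nonnegative slope. By (3),

$$U_p[D_{t+1}(p',\mathbb Y)]=D_{t+1}(\varphi(p),\mathbb Y).$$

Therefore $D$ satisfies (2) on the sets $P_t$. It follows that $W_t=D_t$ there and that $c^*(t)$ is optimal. ∎
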